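# THE PRICE OF RECURSION IN LEARNING A RANDOM HYPERPLANE FROM MISCLASSIFIED SAMPLES, FOR ISOTROPIC PATTERNS WITH SMALL OVERLAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ independent patterns in $n$ dimensions, separated by a hyperplane with a standard Gaussian normal vector. Each label is reversed independently with a known probability other than $0$, $1/2$ or $1$. The patterns are isotropic unit vectors, and the inner product $\rho$ of two of them satisfies $nE\rho^4\to0$. Nothing else is assumed about their distribution. For $n\to\infty$ and $N/n\to\kappa$, we find the exact error of a perceptron-type recursion. We prove that no one-pass algorithm with $o(nD)$ bits of memory does better, where $D$ is determined by the tail of $\rho$. We also find the exact error attainable with unlimited memory. Neither error depends on the pattern distribution, and their ratio tends to two as $\kappa\to\infty$. For polynomial decision functions of fixed degree in uniform binary attributes, the memory condition says only that the memory is of smaller order than the training set.

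## I. Introduction

A two-class decision function can be learned from a stored training set, or it can be revised after each sample and the sample thrown away. Kashyap¹ required the second, recursive, mode of operation. He asked what it can accomplish when some labels are wrong, and proposed a corrected perceptron rule. In his formulation the decision function is linear in a list of known features, and the distribution of the patterns is unknown. Two questions were left unanswered: which recursive algorithm is best, and how much is lost by being recursive.

Precise answers have been proposed for patterns with independent coordinates. Kinouchi and Caticha² optimized the correction term of the perceptron rule. Biehl, Riegler and Stechert³ included label noise, and Opper⁴ gave a Bayesian derivation. With many samples, the resulting error is twice the batch error calculated by Opper and Haussler⁵. Barbier et al.⁶ proved the batch formula for independent coordinates.

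The published sharp optimality results known to us restrict the form of the algorithm, for example to procedures that retain only marginals⁷ or to first-order methods⁸. Lower bounds that restrict only the memory⁹˒¹⁰ concern orders of magnitude.

Features, however, are seldom independent. The $n$ monomials of a polynomial decision function are determined by far fewer than $n$ attributes, and an algorithm might exploit this. Gaussian equivalence theorems¹¹˒¹²˒¹³ extend batch formulas to some dependent features. They assume a particular feature model or a central limit theorem for a large family of projections.

We show that, for a random hyperplane and isotropic patterns, one moment condition on *pairs* of patterns determines both learning curves. The recursive curve is optimal among all one-pass algorithms below an explicit memory threshold, including algorithms tailored to the distribution and using unlimited computation.

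## II. Statement of the Problem

We identify a pattern with its feature vector $x\in\mathbb R^n$, scaled to unit length. The separating function is $\theta^Tx$. We observe

$$z(i)=\eta(i)\operatorname{sgn}\theta^Tx(i),\qquad i=1,\dots,N,\tag{2.1}$$

where $\eta(i)=\pm1$ has known mean $\hat\eta$. Given $\theta^Tx=u$, the label therefore has the law $p(z|u)=\frac12(1+\hat\eta z\operatorname{sgn}u)$.

The *error* of a decision function is the probability that it differs from $\operatorname{sgn}\theta^Tx$ on a new pattern. This probability is taken over $\theta$ and the training set as well.

A *recursive algorithm with $M$ bits* reads the samples once, in order, and keeps a state with at most $2^M$ values. The new state is any measurable function of the old state, the new sample, its index and a random seed. The decision function, which need not be linear, is determined by the last state and the seed. All these rules may depend on $n$, $N$, $\hat\eta$ and the pattern distribution.

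The problem is to find the least error, with and without the memory restriction, when $n\to\infty$ and $N/n\to\kappa\in(0,\infty)$.

## III. Algorithm

Suppose that $\theta^Tx$ is believed to be Gaussian with mean $\omega$ and variance $V$. The probability of the label $z$, and its logarithmic derivative, are

$$\ell(z,\omega,V)=\tfrac12\big[1+\hat\eta z\operatorname{erf}(\omega/\sqrt{2V})\big],\qquad g(z,\omega,V)=\partial_\omega\log\ell .\tag{3.1}$$

For $0<V\le1$, let $W\sim N(0,1-V)$ and $U-W\sim N(0,V)$ be independent, and let $Z\sim p(\cdot|U)$. Define

$$J(V)=I(U;Z|W),\qquad \Psi(V)=E\,g(Z,W,V)^2=\frac1V\,E\,A\Big(\frac W{\sqrt V}\Big),\tag{3.2}$$

where $I$ is mutual information, $J(0)=0$, and

$$A(t)=\frac{2\hat\eta^2e^{-t^2}}{\pi\,[1-\hat\eta^2\operatorname{erf}^2(t/\sqrt2)]}.$$

The gain $V_r(t)$ and the batch variance $V_b(\kappa)$ are defined by

$$\frac d{dt}\frac1{V_r}=\Psi(V_r),\quad V_r(0)=1;\qquad\qquad \frac1{V_b}=1+\kappa\Psi(V_b).\tag{3.3}$$

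The algorithm is the on-line Bayesian rule²˒³˒⁴. Starting from $\alpha(1)=0$, put

$$\alpha(i+1)=\alpha(i)+V_r(i/n)\;g\big(z(i),\alpha^T(i)x(i),V_r(i/n)\big)\,x(i).\tag{3.4}$$

New patterns are classified by $\operatorname{sgn}\alpha^T(N+1)x$. We need three assumptions.

**(A1)** $\theta\sim N(0,I_n)$. The $x(i)$ have a common law $\mathcal D_n$, and $\hat\eta$ is fixed with $0<|\hat\eta|<1$. The vector $\theta$, the $x(i)$ and the $\eta(i)$ are all independent.

**(A2)** $\|x\|=1$ and $Exx^T=I_n/n$.

**(A3)** There are numbers $D=D_n\to\infty$ such that the overlap $\rho=x^Tx'$ of two independent patterns satisfies

$$nE\big[\rho^2e^{D\rho^2}\big]\le2 .$$

Assumption (A2) can be arranged by a linear map followed by rescaling whenever proper subspaces have probability zero¹⁴. Assumption (A1) then takes the hyperplane to be uniform in those coordinates.

Under (A2) we have $nE\rho^2=1$, and (A3) is equivalent to $nE\rho^4\to0$. Indeed, (A3) gives $nE\rho^4\le1/D$. Conversely, $D=\log(1+1/(nE\rho^4))$ is admissible by convexity. A much larger $D$ is often admissible, as we show in Section V.

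**Proposition.** Assume (A1)–(A3) and $N/n\to\kappa$. Write $\mathcal E(V)=\pi^{-1}\arcsin\sqrt V$.

**(a)** The error of (3.4) tends to $\mathcal E(V_r(\kappa))$. This remains true when its state is kept in $O(n\log n)$ bits.

**(b)** Every sequence of recursive algorithms with $M=o(nD)$ bits has error at least $\mathcal E(V_r(\kappa))-o(1)$.

**(c)** The least error of a decision function computed from the whole training set tends to $\mathcal E(V_b(\kappa))$. Moreover,

$$\tfrac1nI(\theta;\text{training set})\to\kappa J(V_b)-\tfrac12\log V_b-\tfrac12(1-V_b).\tag{3.5}$$

Conversely, under (A1) and (A2), the validity of (3.5) for all $\kappa$ implies (A3).

**(d)** $V_b(\kappa)<V_r(\kappa)$. With $c=(2\pi)^{-1/2}\int A$, as $\kappa\to\infty$,

$$\mathcal E(V_r(\kappa))\sim\frac2{\pi c\kappa},\qquad \mathcal E(V_b(\kappa))\sim\frac1{\pi c\kappa}.$$

## IV. Proof of the Proposition

We write $s_i=(x_i,z_i)$ for the samples. Norms of matrices and tensors are Euclidean, and $E_x$ averages over a new pattern only. The letter $G$ denotes a fresh standard Gaussian vector. Constants $C$ depend only on $\kappa$ and $\hat\eta$. The terms $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all auxiliary parameters fixed.

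### A. Preliminaries and part (d)

We use three standard facts.

**(F1)** The Donsker–Varadhan inequality: $\mathrm{KL}(P\|P')\ge E_Pf-\log E_{P'}e^f$.

**(F2)** The transport inequalities¹⁵˒¹⁶. A law $P$ can be coupled to $N(m,VI)$ at mean square distance at most $2V\,\mathrm{KL}(P\|N(m,VI))$. More generally, let $\zeta$ have independent coordinates, some standard Gaussian and $N$ others arbitrary, and let $\xi$ have entropy $H$. Then $\zeta$ has a copy independent of $\xi$ with the following properties. Its Gaussian part is at mean square distance at most $2H$, and the expected number of other coordinates changed is at most $\sqrt{NH/2}$.

**(F3)** A *Gaussian observation of strength $tP$*, where $P\succeq0$, is $(tP)^{1/2}\theta+G$. Strength $t$ means $P=I$. Strengths of independent observations add. Given any other data, the information that the observation supplies is concave in $t$ with derivative $\frac12E\operatorname{tr}P\Sigma$, where $\Sigma$ is the posterior covariance. For $P=I$ we also have $\frac d{dt}E\operatorname{tr}\Sigma=-E\|\Sigma\|^2$. See references 17 and 18.

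Realize $W$ and $U$ as a Brownian motion at times $1-V$ and $1$. Then $g=E[U-W|Z,W]/V$ is a martingale with nonzero increments, so $\Psi$ is strictly decreasing. Itô's formula for the entropy of $\ell$ gives $J'=\Psi/2$. Thus $J$ is strictly concave. Since

$$1-\operatorname{erf}^2(t/\sqrt2)=\frac4\pi\int_0^{\pi/4}e^{-t^2/(2\cos^2y)}\,dy,$$

the function $A$ decreases in $|t|$. Hence $V\Psi(V)$ increases with $V$ and is less than $1$. It follows that $V_r(t)\ge e^{-t}$, and that for $\tau\ge0$ the equation

$$1/V=1+\tau+\kappa\Psi(V)\tag{4.1}$$

has a unique root $V_b(\kappa,\tau)$, which is continuous in $(\kappa,\tau)$.

Integrating (3.3) gives $1/V_r(\kappa)<1+\kappa\Psi(V_r(\kappa))$, so $V_r>V_b$. As $V\to0$, (3.2) gives $\Psi(V)\sim cV^{-1/2}$. Hence $V_r^{-1/2}\sim c\kappa/2$ and $V_b^{-1/2}\sim c\kappa$. This proves (d).

### B. Proof of part (a)

Fix a large integer $K$ and put $\delta=\kappa/K$. Divide the samples into $K$ blocks of length $k\sim\delta n$, adding fewer than $K$ samples if necessary. Start from $m_0=0$ and $V_0=1$, and let

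$$\frac1{V_{j+1}}=\frac1{V_j}+\delta\Psi(V_j),\qquad w_j=\sum_{i\in\text{block }j+1}g(z_i,m_j^Tx_i,V_j)\,x_i .\tag{4.2}$$

Let $m_{j+1}$ be $m_j+V_{j+1}w_j$, with its coordinates rounded to multiples of $1/D$. The rounding error has norm $o(\sqrt n)$.

We have $V_j\ge e^{-\kappa}$ and $|V_j-V_r(j\delta)|\le C\delta$. For variances in $[e^{-\kappa}/2,2]$, the function $\log\ell$ and its derivatives are bounded. By (A2), $E\|w_j\|^2\le Ck$.

**Lemma 1.** Let $(W,U,Z)$ have parameter $V_j$. For a new pattern $x$, the pair $(\theta^Tx,m_j^Tx)$ converges in law to $(U,W)$, and $E\|\theta-m_j\|^2/n\to V_j$. Let $E'$ average over a new sample, with $\theta$ and $m_j$ fixed. Then

$$E\big\|nE'[g(z,m_j^Tx,V_j)x]-\Psi(V_j)(\theta-m_j)\big\|^2=o(n),\tag{4.3}$$

$$E\big\|nE'[a(z,m_j^Tx)xx^T]-Ea(Z,W)\,I\big\|^2=o(n)\tag{4.4}$$

for every bounded function $a$ with bounded derivatives.

*Proof.* Define a Gaussian comparison process by $m_0^\circ=0$ and

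$$m^\circ_{j+1}=m_j^\circ+V_{j+1}\big[\delta\Psi(V_j)(\theta-m_j^\circ)+\sqrt{\delta\Psi(V_j)}\,G\big].$$

This is a Kalman filter, so the coordinates of $(\theta,m_j^\circ)$ are independent copies of $(U,W)$.

Let $f$ have bounded derivatives of orders one to three. Put $F(x)=f(\theta^Tx,m_j^Tx,G_1^Tx,\dots,G_q^Tx)$, and define $F^\circ$ in the same way from $m_j^\circ$. We claim that for all $q$, all such $f$, and all symmetric contractions $T$ of $L^2(\mathcal D_n)$,

$$E\langle F,TF\rangle-E\langle F^\circ,TF^\circ\rangle\to0 .\tag{4.5}$$

First, (4.5) at stage $j$ implies the lemma at stage $j$. The first two assertions follow from $T=I$ and polarization.

For (4.3), take the kernel $T=n\rho$, which is a projection, and

$$f=\sum_zp(z|u)g(z,\omega,V_j)-\Psi(V_j)(u-\omega).$$

This $f$ is orthogonal to $1$, $U$ and $W$. Its Hermite expansion gives $|EF^\circ(x)F^\circ(x')|\le\rho^2Ef^2$.

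For (4.4), take $T=n\rho^2$, a contraction by Schur's test, and $f=\sum_zp(z|u)a(z,\omega)-Ea$. Now $|EF^\circ(x)F^\circ(x')|\le|\rho|Ef^2$.

In both cases the left side to be estimated is $nE\langle F,TF\rangle$, and $E\langle F^\circ,TF^\circ\rangle\le nE|\rho|^3Ef^2\to0$. The jump in $p$ is removed by $L^2$ approximation. This is uniform in $n$ because $\theta^Tx$ is exactly standard normal.

We prove (4.5) by induction, the case $j=0$ being trivial. Given $(\theta,m_j)$, replace the summands of $V_{j+1}w_j$ one at a time by Gaussian vectors with the same mean and covariance. Regard a summand $h$ as the function $h^Tx$. Expanding $\langle F,TF\rangle$ to second order in $h$ leaves a remainder of at most a constant times

$$\langle|TF|,|h|^3\rangle+\|h\|_2\|h^2\|_2+\|h^2\|_2^2 .$$

For an original summand we have $E|h^Tx|^3\le CE_{x'}|\rho|^3$. The function $nE_{x'}|\rho|^3$ is at most one and tends to zero in $L^2$. Also $\|h\|_2^2\le C/n$ and $E\|h^2\|_2^2\le CE\rho^4$. For a Gaussian summand, $h^Tx$ is Gaussian with second moment at most $C/n$. The expected remainder is therefore $o(1/n)$ in both cases, and the whole replacement costs $o(1)$.

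By (4.3), and by (4.4) with $a=g^2$, the Gaussian replacement of $w_j$ can be coupled within $o(\sqrt n)$, in mean square, to $\delta\Psi(V_j)(\theta-m_j)+\sqrt{\delta\Psi(V_j)}G$. Here we use $\|P^{1/2}-\sqrt b\,I\|\le\|P-bI\|/\sqrt b$. By (A2), this change and the rounding alter $F$ by $o(1)$ in $L^2$. What remains is (4.5) at stage $j$ with one more Gaussian vector. ∎

To finish (a), let $\bar m(i)$ be $m_j$ plus the part of $V_{j+1}w_j$ accumulated before sample $i$. Put $\Delta=\alpha(i)-\bar m(i)$. One sample changes $\Delta$ by $\gamma x_i$, where

$$|\gamma|\le C\big(\delta+|x_i^T\Delta|+|x_i^T(\bar m(i)-m_j)|\big).$$

Since $E\|\bar m(i)-m_j\|^2\le C\delta n$, the new value of $E\|\Delta\|^2$ is at most $(1+C/n)E\|\Delta\|^2+C\delta$. Therefore

$$E\|\alpha(N+1)-m_K\|^2\le C\delta n+o(n).$$

Rounding the coordinates of $\alpha$ to multiples of $n^{-2}$ at every step preserves this bound. Finally, $P(\operatorname{sgn}U\ne\operatorname{sgn}W)=\mathcal E(V)$. Apply Lemma 1 and let $\delta\to0$.

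### C. Three lemmas

Let $X$ be the matrix whose rows are the $k\le n$ patterns of a block. Put

$$\beta_1=\sup_{\|v\|=1}\sum_i|x_i^Tv|,\qquad \beta_2=\sup_{t\in[-1,1]^k}\big(\|X^Tt\|^2-\|t\|^2\big).$$

By duality, $\beta_1^2\le k+\beta_2$.

**Lemma 2.** $E\beta_1\le3\sqrt k$ and $E\beta_2\le20k\sqrt{k/n}$.

*Proof.* Let $\epsilon_i$ be random signs. For any set $\mathcal T$ of vectors, symmetrization and contraction give

$$E\sup_{v\in\mathcal T}\sum_i|x_i^Tv|\le\frac k{\sqrt n}\sup_{\mathcal T}\|v\|+2E\sup_{v\in\mathcal T}v^T\sum_i\epsilon_ix_i .$$

The unit ball gives the first bound.

For the second, $\sum_{i\ne l}t_it_lx_i^Tx_l$ is four times the average, over uniform subsets $\mathcal I$, of the same sum restricted to $i\in\mathcal I$, $l\notin\mathcal I$. Condition on the patterns outside $\mathcal I$, and take $\mathcal T=\{\sum_{l\notin\mathcal I}t_lx_l\}$. The two terms above have expectations at most $3k\sqrt{k/n}$ and $2k\sqrt{k/n}$. ∎

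The next lemma says that a short record of a block forgets its second and third moments.

**Lemma 3.** Let $k\sim\delta n$. Suppose that, given a $\sigma$-field $\mathcal B$, the block $S=(s_1,\dots,s_k)$ is i.i.d. with patterns of law $\mathcal D_n$. Let $\mathcal B'\supseteq\mathcal B$ satisfy $I(S;\mathcal B'|\mathcal B)=o(nD)$. Then there is an indicator $\chi(x)$ with $E\chi\to1$ such that, writing $\chi_i=\chi(x_i)$:

(i) If $a_i=a(s_i)$, where $a$ is a bounded $\mathcal B$-measurable function, and $P=\sum_i\chi_ia_ix_ix_i^T$, then $E\|E[P|\mathcal B']-E[P|\mathcal B]\|^2=o(n)$.

(ii) If $T$ is a $\mathcal B'$-measurable tensor with $E\|T\|^2=O(n)$, then $E\sum_i\chi_i|\langle T,x_i^{\otimes3}\rangle|=o(n)$.

*Proof.* Put $\iota=1+I(S;\mathcal B'|\mathcal B)/k$ and $L=\sqrt{D/\iota}\to\infty$. Let $\chi(x)=1$ when $nE_{x'}[\rho^2e^{D\rho^2}]\le L$. By (A3), $E\chi\ge1-2/L$.

Let $S'$ be a conditionally independent copy of $S$ given $\mathcal B'$. Its samples are independent given $\mathcal B$, so

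$$\sum_lI(s_l';S|\mathcal B)\le I(S';S|\mathcal B)\le k(\iota-1).$$

Take a $\mathcal B$-measurable kernel with $|R(s,s')|\le\rho^2\chi(x')$, and put

$$\xi(s')=\sum_iR(s_i,s')-kE_sR(s,s').$$

For fixed $s'$ and $0\le\lambda\le D/2$, conditionally on $\mathcal B$,

$$\log Ee^{\pm\lambda\xi(s')}\le\tfrac12k\lambda^2\chi(x')E_x[\rho^4e^{D\rho^2/2}]\le\lambda^2L/D .$$

By (F1) with $\lambda=DL^{-3/2}$,

$$\frac1k\sum_lE|\xi(s_l')|\le\frac\iota\lambda+\frac{\lambda L}D=2L^{-1/2}.\tag{4.6}$$

For (i), scale $a$ so that $|a|\le1$, and take $R=\chi\chi'aa'\rho^2$. The left side of (i) equals $\sum_lE\xi(s_l')$.

For (ii), let $t_i=\chi_i\operatorname{sgn}\langle T,x_i^{\otimes3}\rangle$, and take $R=\chi'|\rho|^3$. Then

$$E\Big\|E\Big[\sum_it_ix_i^{\otimes3}\,\Big|\,\mathcal B'\Big]\Big\|^2\le E\sum_{i,l}\chi(x_l')|x_i^Tx_l'|^3\le o(k)+k^2E|\rho|^3=o(n).$$

The Cauchy–Schwarz inequality completes the proof. ∎

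The third lemma says that a weak Gaussian observation makes an *arbitrary* posterior Gaussian along most patterns.

**Lemma 4.** Let $\mathcal H$ consist of arbitrary data $\mathcal H_0$ and an observation $\sqrt\tau\theta+G$, with $\tau$ bounded away from $0$ and $\infty$. Let $\hat m$ and $\Sigma$ be the posterior mean and covariance, and suppose $E\|\Sigma\|^2=O(n)$.

Let $x$ be either a new pattern or a uniformly chosen pattern from a block satisfying Lemma 3 with $\mathcal B'=(\theta,\mathcal H)$. Suppose $G$ is independent of $(\theta,\mathcal H_0,x)$. Put $\sigma^2=x^T\Sigma x$ and

$$\mathcal L(t)=\log\int e^{tx^T(\vartheta-\hat m)}P(d\vartheta|\mathcal H).$$

Then $\sigma$ is tight, and $\mathcal L(t)-\sigma^2t^2/2\to0$ in probability, uniformly for bounded $t$.

*Proof.* A new pattern may be regarded as a member of a new block, so it suffices to treat the second case. For every random vector $v$, Lemma 2 gives

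$$E|x^Tv|\le\frac1k(E\beta_1^2\,E\|v\|^2)^{1/2}=O\big(\sqrt{E\|v\|^2/n}\big).\tag{4.7}$$

Fix $(\theta,\mathcal H_0)$ and regard $\hat m$ as a function of $G$. Shifting $G$ tilts the posterior, so

$$\nabla\hat m=\sqrt\tau\,\Sigma,\qquad x^T\hat m(G+tx)=x^T\hat m(G)+\mathcal L'(\sqrt\tau\,t).$$

Let $\hat m_q$ be the Hermite expansion of $\hat m$, truncated at degree $q$. Then

$$E\|\hat m-\hat m_q\|^2\le\tau E\|\Sigma\|^2/q,\qquad E\|\nabla^2\hat m_q\|^2\le q^2n .$$

Let $q\to\infty$ sufficiently slowly. By (4.7) and Lemma 3(ii), both $x^T(\hat m-\hat m_q)$ and $\chi(x)\langle\nabla^2\hat m_q,x^{\otimes3}\rangle$ tend to zero in $L^1$.

The variable $x^TG$ is standard normal and independent of $x$, $\theta$, $\mathcal H_0$ and the rest of $G$. So the absolute values of these two quantities, evaluated at $G+tx$, have integrals over any bounded $t$-interval that tend to zero in probability. The second quantity is the second derivative of $x^T\hat m_q(G+tx)$ when $\chi(x)=1$.

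Consequently $\mathcal L'$ is within $o(1)$, locally in $L^1$ and in probability, of a random affine function. Its coefficients are tight, by (4.7) with $v=\hat m$.

Finally, suppose centered log-moment generating functions have derivatives converging locally in $L^1$ to $a+bt$. They then converge locally uniformly to $at+bt^2/2$. They are nonnegative, so $a=0$, and their variances converge to $b$. Applying this along subsequences proves the lemma. ∎

### D. Proof of part (b)

Fix the seed. We construct increasing $\sigma$-fields $\mathcal F_j$, starting from the trivial one. Each contains $m_j$ and the state of the algorithm after block $j$, and is independent of later samples given $\theta$. We shall show that

$$Q_j=E\,\mathrm{KL}\big(P(\theta|\mathcal F_j)\,\big\|\,N(m_j,V_jI)\big)$$

stays small.

Drop the index $j$ and use primes for $j+1$. Write $\hat m=E[\theta|\mathcal F]$ and $e=\hat m-m$. Lemma 1 gives

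$$Q=I(\theta;\mathcal F)+\tfrac n2\log V+o(n).\tag{4.8}$$

Comparison with the Gaussian law having the same two moments, and the inequality $(\sqrt y-1)^2\le y-1-\log y$, give

$$E\|e\|^2+E\|\Sigma^{1/2}-\sqrt V\,I\|^2\le2VQ .\tag{4.9}$$

*Step 1. Construction of $\mathcal F'$.* Let $S$ be the next block. By the pigeonhole principle there is a Gaussian observation $Y_1$, of strength at most $\delta^2$, with the following property. Given $(\mathcal F,S,Y_1)$, a further observation of strength $\delta^4$ lowers the mean square error by at most $2\delta^2n$.

Draw independent replicas $\theta^1,\theta^2,\dots$ from $P(\theta|\mathcal F,S,Y_1)$. Let $\mathcal H_a$ consist of $\mathcal F$, $Y_1$, the new state, $m'$ and the first $a$ replicas. The entropy of $m'$ is $O(n\log D)$. The vector $\theta$ and each replica carry at most $k\log2$ information about $S$. Therefore

$$I(S;\theta,\mathcal H_a|\mathcal F)\le o(nD)+ak .\tag{4.10}$$

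Consider the nonnegative quantity

$$T_a=E\,\mathrm{KL}\Big(P(S|\mathcal H_a)\,\Big\|\,\prod_iP(s_i|\mathcal H_a)\Big).$$

Replacing each factor by $\mathcal D_n$ with a uniform label can only increase it. So $T_{a_0}=o(nD)$ for $a_0=\lceil\delta^{-2}\rceil$. Since $\theta$ is exchangeable with the next replica,

$$T_{a+1}-T_a=I(\theta;S|\mathcal H_a)-\sum_iI(\theta;s_i|\mathcal H_a).$$

Choose an integer $R=o(D)$ with $T_{a_0}/R=o(n)$. Some $a\in[a_0,a_0+R)$ then satisfies

$$I(\theta;S|\mathcal H_a)\ge\sum_iI(\theta;s_i|\mathcal H_a)-o(n).\tag{4.11}$$

Let $\mathcal F'$ consist of $\mathcal H_a$ and a new Gaussian observation with strength in $[\delta^4/2,\delta^4]$. By (F3), we can choose the strength so that $E\|\Sigma'\|^2=O(n)$. By (4.10), Lemmas 3 and 4 apply with $\mathcal B=(\theta,\mathcal F)$ and $\mathcal B'=(\theta,\mathcal F')$.

The average of the first $a_0$ replicas is $\mathcal F'$-measurable. Together with the choice of $Y_1$, this gives

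$$E\big\|E[\theta|S,\mathcal F']-\hat m'\big\|^2\le C\delta^2n .\tag{4.12}$$

*Step 2. The information retained.* The last observation depends on $S$ only through $\theta$. Hence $I(\theta;s_i|\mathcal H_a)\ge I(\theta;s_i|\mathcal F')$. The chain rule, (F3) and (4.11) give

$$I(\theta;\mathcal F'|\mathcal F)\le I(\theta;S|\mathcal F)-\sum_iI(\theta;s_i|\mathcal F')+\delta^2n+o(n).$$

Put $\omega_i=m^Tx_i$. Using $\ell$ as a reference law for the labels,

$$I(\theta;S|\mathcal F)\le\sum_iE\log\frac{p(z_i|\theta^Tx_i)}{\ell(z_i,\omega_i,V)} .$$

For a constant $B$ chosen in Step 3, let $b_i$ attain the minimum in

$$\phi_i=\min_{|b|\le B}\log\int\frac{p(z_i|\vartheta^Tx_i)}{\ell(z_i,\omega_i,V)}\,e^{-bx_i^T(\vartheta-\hat m')}P(d\vartheta|\mathcal F').$$

Bound $I(\theta;s_i|\mathcal F')$ from below by (F1), using the logarithm of this integrand as the test function. The terms in $\log(p/\ell)$ cancel. The remaining linear term is $E(X^Tb)^T(\theta-\hat m')$. It is at most $C\delta^{3/2}n$ in absolute value, by (4.12) and Lemma 2. Thus

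$$I(\theta;\mathcal F'|\mathcal F)\le\sum_iE\phi_i+C\delta^{3/2}n+o(n).\tag{4.13}$$

*Step 3. A scalar inequality.* Let $g_i$ and $\dot g_i$ be the values of $g$ and $\partial_\omega g$ at $(z_i,\omega_i,V)$. Define

$$\sigma_i^2=x_i^T\Sigma'x_i,\qquad h_i=x_i^T\hat m'-\omega_i-Vg_i .$$

Taking $b=0$ shows that $\phi_i\le C_0=\log(2/(1-|\hat\eta|))$ always.

Suppose $\sigma_i^2\in[V/2,2V]$. By Lemma 4, we may replace the projected posterior in $\phi_i$ by a Gaussian law. The error tends to zero in probability for a uniform index $i$. The replacement gives

$$\min_{|b|\le B}\Big[\log\frac{\ell(z_i,\ \omega_i+Vg_i+h_i-\sigma_i^2b,\ \sigma_i^2)}{\ell(z_i,\omega_i,V)}+\frac{\sigma_i^2b^2}2\Big].\tag{4.14}$$

For other values of $\sigma_i$ we use $C_0$ in place of (4.14). Since $\phi_i\le C_0$ and (4.14) is bounded below, the replacement costs $o(n)$ in (4.13).

Let $\operatorname{hub}(h)=\max_{|t|\le L_0}(2th-t^2)$. We claim that, for suitable constants $\mu<1$, $L_0$ and $B$, the replacement is at most

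$$\tfrac12Vg_i^2+g_ih_i+\frac\mu{2V}\operatorname{hub}(h_i)+\tfrac12\dot g_i(\sigma_i^2-V)+C(\sigma_i-\sqrt V)^2 .\tag{4.15}$$

Choose $\mu_0\in[0,1)$ with $V\partial_\omega^2\log\ell\le\mu_0/(1-\mu_0)$ for all $V\in[e^{-\kappa},1]$. Put $\mu=(1+\mu_0)/2$. For large $C$, the last two terms of (4.15) have sum at least $-1$. If $L_0$ is large, (4.15) therefore exceeds $C_0$ whenever $|h_i|\ge L_0$. If $C$ is then taken large enough, it also exceeds $C_0$ whenever $\sigma_i^2\notin[V/2,2V]$.

In the remaining case take $b=g_i+\mu_0h_i/V$. This determines $B$. At $\sigma_i^2=V$, Taylor's theorem bounds the bracket in (4.14) by

$$\tfrac12Vg_i^2+g_ih_i+\frac{\mu_0}{2V}h_i^2 .$$

The derivative of the bracket in $\sigma_i^2$ is Lipschitz in $(h_i,\sigma_i^2)$. By the heat equation for $\ell$, it equals $\dot g_i/2$ at $(0,V)$. The cross term $C|h_i||\sigma_i^2-V|$ is absorbed by raising $\mu_0$ to $\mu$ and enlarging $C$. This proves the claim.

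For the $o(n)$ expected indices with $\chi_i=0$, we omit the last two terms of (4.15) and use $\phi_i\le C_0$. The first three terms are bounded below, so this also costs $o(n)$.

*Step 4. Summation.* We sum the terms of (4.15) in turn. Write $\Psi=\Psi(V)$.

The first term contributes $\frac12kV\Psi+o(n)$, by Lemma 1. This equals $\frac n2\log(V/V')$ up to $C\delta^2n+o(n)$.

The vector $w$ is within $o(\sqrt n)$ of the $\mathcal F'$-measurable vector $(m'-m)/V'$. By (4.3), the second term contributes

$$Ew^T(\hat m'-m)-V\sum_iEg_i^2=Ew^T(\theta-m)-kV\Psi+o(n)=o(n).$$

For the third term put $d=\hat m'-\hat m-V'w$. Then $h=Xd+y$, where $y=Xe+V'Xw-Vg$. The $i$th coordinate of $Xw-g$ is $x_i^T\sum_{l\ne i}g_lx_l$. By independence and (A2),

$$E\|y\|^2\le C\delta E\|e\|^2+C\delta^2n .$$

Fix $\nu>0$ with $\mu_1=(1+\nu)\mu<1$. The definition of $\operatorname{hub}$ and Young's inequality give

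$$\sum_i\operatorname{hub}(h_i)\le(1+\nu)\|d\|^2+(1+1/\nu)\|y\|^2+L_0^2\beta_2 .$$

By Lemma 2, $E\beta_2\le C\delta^{3/2}n$.

In the last two terms, replacing $V$ by $V'$ and doubling $C$ costs at most $C\delta^2n$. Apply Lemma 3(i) and (4.4), with $a=\partial_\omega g$ and with $a=1$. The factor $\chi$ changes the matrix $E[P|\mathcal B]$ by a squared norm of at most $Ck^2E(1-\chi)/n=o(n)$. Since $E\|\Sigma'\|^2=O(n)$,

$$E\sum_i\chi_i\dot g_i(\sigma_i^2-V')=\delta\,E\partial_\omega g(Z,W,V)\cdot E\operatorname{tr}(\Sigma'-V'I)+o(n).$$

Here $E\operatorname{tr}(\Sigma'-V'I)=-E\|e'\|^2+o(n)$. Jensen's inequality gives $(\sigma_i-\sqrt{V'})^2\le x_i^T(\Sigma'^{1/2}-\sqrt{V'}I)^2x_i$, and so

$$E\sum_i\chi_i(\sigma_i-\sqrt{V'})^2\le\delta E\|\Sigma'^{1/2}-\sqrt{V'}I\|^2+o(n).$$

By (4.9), both contributions are at most $C\delta Q'+o(n)$. Combining these estimates with (4.8) and (4.13),

$$Q'-Q\le\frac{\mu_1}{2V}E\|d\|^2+C\delta(Q+Q')+C\delta^{3/2}n+o(n).\tag{4.16}$$

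*Step 5. Conclusion.* We have $e'=e+d$ up to rounding. The martingale property of $\hat m$ and (4.3) give

$$Ee^Td=-V'Ee^Tw=-V'\delta\Psi E\|e\|^2+o(n).$$

Hence $E\|d\|^2\le E\|e'\|^2-E\|e\|^2+C\delta Q+o(n)$. Define

$$\tilde Q=Q-\frac{\mu_1}{2V}E\|e\|^2 .$$

By (4.9), $(1-\mu_1)Q\le\tilde Q\le Q$. Since $V'\le V$, inequality (4.16) yields

$$\tilde Q'\le\tilde Q+C\delta(\tilde Q+\tilde Q')+C\delta^{3/2}n+o(n).$$

As $Q_0=0$, iteration over the $K=\kappa/\delta$ blocks gives $Q_K\le C\sqrt\delta\,n+o(n)$ for small $\delta$.

By (F2), couple $\theta$ to a vector $\tilde\theta$ with conditional law $N(m_K,V_KI)$ given $\mathcal F_K$. For a new pattern, $E(x^T(\theta-\tilde\theta))^2\le C\sqrt\delta+o(1)$. Since $\theta^Tx$ is standard normal, the signs of $\theta^Tx$ and $\tilde\theta^Tx$ differ with probability at most $C\delta^{1/6}+o(1)$.

The best prediction of $\operatorname{sgn}\tilde\theta^Tx$ from $(\mathcal F_K,x)$ is $\operatorname{sgn}m_K^Tx$. By Lemma 1, every decision function computed from the state therefore has error at least $\mathcal E(V_K)-C\delta^{1/6}-o(1)$. Letting $\delta\to0$ proves (b).

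### E. Proof of part (c)

**Lemma 5.** In the setting of Lemma 4, let $(x,z)$ be a new sample. There is a random function $v(\cdot)$ with values in $[0,1]$, determined by $\Sigma$ and of entropy $o(n)$, such that $E|v(x)-x^T\Sigma x|\to0$. Moreover,

$$I(\theta;z|x,\mathcal H)=EJ(v(x))+o(1),$$

and the least error given $\mathcal H$ is $E\mathcal E(v(x))+o(1)$.

*Proof.* The quadratic form $P\mapsto E(x^TPx)^2$ on symmetric matrices has eigenvalues at most $1/n$. The sum of their squares is $E\rho^4\le1/(nD)$. So at most $n/\sqrt D$ of them exceed $D^{-1/4}/n$.

Project $\Sigma$ on the corresponding eigenvectors and round its coordinates to integers. The resulting function $v$ has entropy $o(n)$ and is within $o(1)$ of $x^T\Sigma x$ in $L^2$.

By (F2), $\theta$ is within $o(\sqrt n)$ of a standard Gaussian vector independent of $v$. Take any subsequential limit $(U,W,V)$ of $(\theta^Tx,\hat m^Tx,v(x))$. Then $U$ is standard normal and independent of $V$. By Lemma 4, $U$ is also $N(W,V)$ given $(W,V)$. Dividing characteristic functions shows that $V\le1$ and that $W\sim N(0,1-V)$ given $V$.

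We may thus clip $v$ to $[0,1]$. The predictive probability of the label converges jointly to $\ell(\cdot,W,V)$, which gives both formulas. ∎

Let $I(N,\Gamma)$ be the information about $\theta$ in $N$ samples and a Gaussian observation of strength $\Gamma$. It is concave in $N$, with increments $I(\theta;z|x,\text{data})\le\log2$. Define

$$J^*(\psi)=\max_{0\le V\le1}\big[J(V)-\tfrac12\psi V\big],\qquad f(\kappa,\tau)=\min_{\psi\ge0}\big[\tfrac12\log(1+\tau+\kappa\psi)+\kappa J^*(\psi)\big].$$

By (4.1), the unique minimizer is $\psi=\Psi(V_b(\kappa,\tau))$. Hence $\partial_\kappa f=J(V_b)$ and $\partial_\tau f=V_b/2$, and $f(\kappa,0)$ is the right side of (3.5). We show that $I(N,\tau I)/n\to f$.

*Upper bound.* Take a subsequential limit $f_0(\kappa,\tau)$ of these uniformly Lipschitz functions. By (F3) and Fatou's lemma, at almost every point there is a further subsequence with $E\|\Sigma\|^2=O(n)$. Concavity in each variable gives convergence of the derivatives. Lemma 5 and Jensen's inequality then give, for every $\psi\ge0$,

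$$\partial_\kappa f_0\le J(2\partial_\tau f_0)\le\psi\,\partial_\tau f_0+J^*(\psi)\qquad\text{a.e.}$$

Integrate along the segment from $(0,\tau+\kappa\psi)$ to $(\kappa,\tau)$, first for almost every $\tau$ and then by continuity. Since $f_0(0,\tau)=\frac12\log(1+\tau)$, we obtain $f_0\le f$.

*Lower bound.* Fix $0<\epsilon<\min(\tau,1)$. We remove the samples one at a time and replace them by Gaussian observations. Start from $\Lambda_N=0$. For a deterministic matrix $\Lambda_i$ of bounded operator norm, put

$$\Phi_i=\min_{t\ge0}\big[I(i,\Lambda_i+tI)+n(t-\tau)^2/\epsilon\big].$$

A minimizer $t$ lies in $[\tau-\epsilon/4,\tau]$. The second-order condition gives $E\|\Sigma\|^2\le4n/\epsilon$ there, so Lemma 5 supplies a function $v$. Comparing the values at $t$ and $t+2s$, and using concavity, gives a further bound:

$$\text{an additional observation of strength }s\text{ lowers }E\operatorname{tr}\Sigma\text{ by at most }8ns/\epsilon.\tag{4.17}$$

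We claim that $v$ is asymptotically deterministic. Let $\Gamma=\Lambda_i+tI$, and write $Y=\Gamma^{1/2}\theta+G$. By (F2), there is a copy of $(\theta,G,(x_l,\eta_l)_{l\le i})$ that is independent of $v$. Its Gaussian part is within $o(\sqrt n)$ of the original, and $o(n)$ of its other coordinates differ. Its labels also differ in only $o(n)$ places, by Lemma 2 and the normality of $\theta^Tx_l$.

Put $P=nE_x[v(x)xx^T]$, so that $0\preceq P\preceq I$. In both experiments add an observation $Y'$ of strength $sP$, with the same new noise. The information it supplies, given $v$ and the other data, is $-n/2-E\log(\mathcal Z'/\mathcal Z)$. Here

$$\mathcal Z'=E_{\vartheta\sim N(0,I)}\Big[\prod_lp(z_l|\vartheta^Tx_l)\,e^{-\frac12\|Y-\Gamma^{1/2}\vartheta\|^2-\frac12\|Y'-(sP)^{1/2}\vartheta\|^2}\Big],$$

and $\mathcal Z$ omits the term in $Y'$.

Changing one sample changes either logarithm by at most $C$. Their gradients in $(Y,Y')$ have norm $O(\|Y\|+\|Y'\|+\sqrt n)$. This follows from (F2), because each normalized integrand is within a factor $e^{CN}$ of a Gaussian density. So the two informations differ by $o(n)$.

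By (F3) and (4.17), each information is within $4ns^2/\epsilon$ of $\frac s2E\operatorname{tr}P\Sigma$, where $\Sigma$ belongs to its own experiment. Write $\bar v(x)=E[v(x)|x]$. Then $E\operatorname{tr}P\Sigma/n$ is $Ev(x)^2+o(1)$ in the original and $E\bar v(x)^2+o(1)$ in the copy. Letting $s\to0$ proves that $E(v(x)-\bar v(x))^2\to0$.

Now set

$$\psi_i(x)=\Psi(\max(\bar v(x),\epsilon)),\qquad \Lambda_{i-1}=\Lambda_i+E_x[\psi_i(x)xx^T].$$

All the $\Lambda_i$ have operator norm at most $N\Psi(\epsilon)/n$. By concavity in the sample size and Lemma 5, removing sample $i$ loses at least $E_xJ(\bar v)-o(1)$ information.

The removal changes the posterior by a bounded density ratio. The squared change in its mean is therefore at most $C\|\Sigma\|$, so $E\operatorname{tr}\Sigma$ increases by only $O(\sqrt n)$. By (F3), the new Gaussian observation gains at most $\frac12E_x[\psi_i\bar v]+o(1)$ information. Since $J'=\Psi/2$,

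$$\Phi_{i-1}\le\Phi_i-E_xJ^*(\psi_i(x))+J(\epsilon)+o(1).$$

The $o(1)$ is uniform in $i$, because the preceding arguments hold along any sequence $i=i_n$.

Let $\bar\psi$ be the average of the $\psi_i$. At the last stage we have

$$I(0,\Lambda_0+tI)=\tfrac12\log\det\big(nE_x[(1+t+\tfrac Nn\bar\psi(x))xx^T]\big)\ge\tfrac n2E_x\log\big(1+t+\tfrac Nn\bar\psi(x)\big).$$

This is the Ball–Barthe inequality¹⁹. To verify it, apply Jensen's inequality to each eigenvalue, with weight $n(x^Tu)^2$ for the unit eigenvector $u$, and sum. Convexity of $J^*$ now gives

$$I(N,\tau I)/n\ge\Phi_N/n\ge f(\kappa,\tau-\epsilon/4)-\kappa J(\epsilon)-o(1).$$

Let $\epsilon\to0$. The case $\tau=0$ follows from the Lipschitz bound, and (3.5) is proved.

*The error.* Fix a small $\gamma>0$. By (F3), choose $\tau_n\in[\gamma,2\gamma]$ with $E\|\Sigma\|^2\le n/\gamma$. Along a subsequence, $\tau_n\to\tau$. Convergence of the two derivatives gives

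$$EJ(v)\to J(V_b(\kappa,\tau)),\qquad Ev\to V_b(\kappa,\tau).$$

Strict concavity forces $v(x)\to V_b(\kappa,\tau)$ in probability. The least error with the Gaussian observation thus tends to $\mathcal E(V_b(\kappa,\tau))$.

The conditional information between this observation and a new label is a difference of two increments in $N$. It tends to $J(V_b(\kappa,0))-J(V_b(\kappa,\tau))$, which vanishes as $\gamma\to0$. By Pinsker's inequality, removing the observation changes the conditional mean of $z$ by an amount that vanishes in $L^1$. That mean is $\hat\eta$ times the conditional mean of the true class. The asserted error follows.

*The converse.* For two samples, $E[zz'|x,x']=R(x,x')=\Psi(1)\arcsin\rho$. Every kernel $\rho^q$ with $q\ge1$ has operator norm at most $1/n$, and hence so has $R$. The predictor $h=\sum_iR(x,x_i)z_i$ of a new label therefore satisfies

$$Ezh=N\,ER^2,\qquad Eh^2\le(1+N/n)N\,ER^2 .$$

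Use Pinsker's inequality, the Cauchy–Schwarz inequality and $\arcsin^2\rho\ge\rho^2+\rho^4/3$. They give

$$I(z;\text{training set}|x)\ge\frac{N/n}{2(1+N/n)}\Psi(1)^2\big(1+\tfrac13nE\rho^4\big).$$

If (3.5) holds for all $\kappa$, concavity makes the left side tend to $J(1)-J(V_b(\kappa))$. This is asymptotic to $\frac12\kappa\Psi(1)^2$ as $\kappa\to0$. Hence $nE\rho^4\to0$, and the proof of the Proposition is complete.

## V. Discussion

When $D/\log n\to\infty$, algorithm (3.4) itself meets the memory restriction in (b). It is then asymptotically optimal in that class, although it uses no knowledge of the distribution beyond (A2). For smaller $D$, both (a) and (b) remain valid, but our implementation may exceed the memory allowed in (b). Three examples show the size of $D$.

**Uniform patterns.** On the sphere or the normalized cube, the even moments of $\sqrt n\rho$ are at most those of a standard Gaussian. So $D=n/6$ is admissible.

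**Polynomial decision functions.** Let $x$ list, with unit normalization, the $n$ multilinear monomials of degree at most $r$ in $d$ uniform binary attributes, with $r\ge1$ fixed. Then $\sqrt n\rho$ is a polynomial of degree $r$ with second moment one. Hypercontractivity²⁰ bounds $E\exp(c_r|\sqrt n\rho|^{2/r})$ uniformly in $d$, for some $c_r>0$. Since $\rho^2\le|\rho|^{2/r}$, a small multiple of $n^{1/r}\asymp d$ is an admissible $D$.

The whole training set occupies $O(nd)$ bits. Thus $O(n\log n)$ bits attain the recursive curve, $o(nd)$ bits cannot improve on it, and $O(nd)$ bits attain the strictly better batch curve.

**Grouped attributes.** Divide the coordinates into groups of size $b\to\infty$. Let a pattern be a uniform normalized sign vector on one uniformly chosen group. Then $D=b/6$ is admissible, and the samples, sorted by group, occupy $O(nb)$ bits. So $o(nD)$ cannot be replaced by $O(nD)$ in (b), for any growth rate of $D$ up to order $n$.

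The Proposition concerns one pass, a known nonzero noise level, and errors averaged over a Gaussian $\theta$. It does not cover a worst-case hyperplane or patterns that violate (A2). The factor two is a limit taken after $n\to\infty$.

Several devices in the proof are borrowed. Lemma 1 uses Lindeberg's replacement method²¹. Weak Gaussian observations are the decomposition tool of Eldan²² and of El Alaoui and Montanari¹⁸. The choice of $a$ in (4.11) resembles correlation rounding²³. Section IV.E follows the ideas of adaptive interpolation⁶ and of Mourrat's Hamilton–Jacobi method²⁴.

Lemma 4 is related to the theorem of Diaconis and Freedman²⁵ on random projections. Here, however, the directions come from any distribution satisfying (A2) and (A3), and the posterior may have been computed from those same directions. That is what allows an arbitrary algorithm and dependent features to be treated together.
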